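# A homogeneous interior-point algorithm below the square-root iteration bound for problems with large *p*-cones

Claude

*Autonomous unpublished manuscript*

**Abstract** The homogeneous algorithm of Skajaa and Ye needs $\mathcal O(\sqrt\nu\log(1/\epsilon))$ iterations, where $\nu$ is the barrier parameter. We lower this bound for products of an arbitrary cone, whose primal barrier has parameter $\nu_0$, with $k$ cones defined by sums of powers. Such cones model $p$-norm constraints. If all exponents lie in $[P/(P-1),P]$ for a fixed $P\ge2$, then
$$\mathcal O\big(\vartheta^{1/2-a}\,\nu^{a}\log(1/\epsilon)\big),\qquad \vartheta=1+\nu_0+k,\quad a=\frac{P-2}{3P-2}<\frac13,$$
iterations suffice. Here $\nu$ is the parameter of the usual model by three-dimensional power cones, and the hidden constant depends only on $P$. The bound equals that of Skajaa and Ye when $k=0$, and is smaller by a power of $\nu/\vartheta$ in general. The method is deterministic and needs no feasible starting point. Each iteration factorizes two normal matrices. The analysis assumes exact arithmetic, including the exact solution of equations in one unknown.

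## 1 Introduction

We study how many linear systems must be solved to treat the conic pair
$$
\text{PRIMAL}\ \begin{cases}\min_x & c^Tx\\ \text{s.t.}&Ax=b\\ &x\in\mathcal K\end{cases}
\qquad
\text{DUAL}\ \begin{cases}\max_{y,s}& b^Ty\\ \text{s.t.}&A^Ty+s=c\\ &s\in\mathcal K^*\end{cases}
\tag{PD}
$$
in which $A\in\mathbb R^{m\times n}$ has rank $m$, the cone $\mathcal K$ is proper, and $\mathcal K^*$ is its dual.

Suppose $\mathcal K$ has a logarithmically homogeneous self-concordant barrier (LHSCB) with parameter $\nu$. Path following then takes $\mathcal O(\sqrt\nu\log(1/\epsilon))$ iterations [11]. Building on [10,12], Skajaa and Ye [15] obtained this bound for the homogeneous model of (PD) from the primal barrier alone. Two of their lemmas were later repaired by Papp and Yıldız [14]. The recent nonsymmetric methods [13,19] have the same order of complexity.

More is known for particular cones. Better barriers exist for linear [8] and semidefinite [16] programming. Linear programs can also be solved with logarithmically many matrix inversions, separated by many coordinate steps [7].

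For $p$-norm constraints, the barriers in [10,18] have parameters proportional to the dimension. Bubeck, Cohen, Lee and Li [2] showed that, up to logarithms, symmetric self-concordant barriers for non-Euclidean $p$-balls cannot do better. They also showed that a *single* $p$-norm in $d$ variables can be minimized over an affine space with fewer than $\sqrt d$ linear systems. Adil, Kyng, Peng and Sachdeva [1] reduced this number to $d^{(P-2)/(3P-2)}$ times logarithms, where $P=\max\{p,p/(p-1)\}$. See [6] for overconstrained problems. To our knowledge, no such bound was available for (PD), where several norm constraints with different exponents may occur together with other cones.

We prove one for
$$\mathcal K=\mathcal K_0\times\mathcal P_1\times\dots\times\mathcal P_k .\tag{1}$$
The factor $\mathcal K_0$ is any proper cone with an LHSCB of parameter $\nu_0$, and it may be absent. Each $\mathcal P_j$ is a *power-sum cone* (compare [5]),
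$$\mathcal P=\operatorname{closure}\Big\{(u_0,u_1,\dots,u_d,t):\ t>0,\ \sum_{i=1}^d\frac1{p_i}\Big|\frac{u_i}t\Big|^{p_i}\le\frac{u_0}t\Big\},\tag{2}$$
with its own number of terms $d=d_j\ge1$ and its own exponents. If all $p_i=p$, adding the equation $u_0=t/p$ gives the $p$-cone.

We assume that every exponent lies in $[P',P]$, where $2\le P<\infty$ and $P'=P/(P-1)$. Put
$$D=\sum_jd_j,\qquad\vartheta=1+\nu_0+k,\qquad a=\frac{P-2}{3P-2}.$$
Splitting (2) into three-dimensional power cones, as is done for $p$-norms in [15], gives $\nu=\nu_0+3D$. Our Theorem 1 replaces $\sqrt\nu$ by
$$\sqrt\vartheta\,(1+D/\vartheta)^{a}\ \le\ \vartheta^{1/6}(\nu+1)^{1/3}\ \le\ \sqrt{\nu+1},$$
up to a factor depending only on $P$. No further logarithm appears.

The result contains the bound of [15] for every cone, but it does not improve that bound for every cone. The gain requires $D\gg\vartheta$. There is none for linear programs or for products of exponential cones, and the exponents $1$ and $\infty$ are excluded from (2).

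Sections 2–4 present the model, the barrier and the algorithm, with all proofs placed in the appendices. Section 5 describes the work in one iteration, and Sect. 6 gives examples.

## 2 Homogeneous and self-dual model

Let $\bar x=(x;\tau)$, $\bar s=(s;\kappa)$ and $z=(\bar x;y;\bar s)$. Define
$$\operatorname{res}(z)=G\,(y;\bar x)-(0;\bar s),\qquad G=\begin{pmatrix}0&A&-b\\-A^T&0&c\\b^T&-c^T&0\end{pmatrix}.$$
The homogeneous model asks for $z$ with
$$\operatorname{res}(z)=0,\qquad\bar x\in\mathcal K\times\mathbb R_+,\qquad\bar s\in\mathcal K^*\times\mathbb R_+ .\tag{HSD}$$
A solution with $\tau>0$ yields optimal points for (PD), and one with $\kappa>0$ certifies infeasibility [15, Lemma 1].

Let $\mathcal L$ be the space of pairs $(\bar x,\bar s)$ for which some $y$ gives $\operatorname{res}(z)=0$. This $y$ is unique, so a step along $\mathcal L$ determines the step in $y$.

**Lemma 1** *Every $(\bar x,\bar s)\in\mathcal L$ satisfies $\bar x^T\bar s=0$. Moreover, $\mathcal L^\perp=\{(\bar s,\bar x):(\bar x,\bar s)\in\mathcal L\}$.*

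*Proof* See Appendix 2.

## 3 Path following with nonquadratic models

A short-step method stays in the region where the barrier is nearly quadratic. We use a larger region, on which the barrier is comparable to a sum of smoothed powers.

For $p\in[P',P]$ and $\beta\ge1$, define the even convex function $\gamma_{p,\beta}$ by
$$\gamma_{p,\beta}(0)=0,\qquad\gamma'_{p,\beta}(h)=h\max\{1,|h|/\beta\}^{p-2}.$$
A *model* is a function $\Phi(h)=\sum_i\gamma_{p_i,\beta_i}(h_i)$. For a differentiable function $f$, taken to be $+\infty$ outside its domain, write
$$\mathcal B_f(x;\xi)=f(x+\xi)-f(x)-\nabla f(x)^T\xi,\qquad f^*(\sigma)=\sup_x\{-\sigma^Tx-f(x)\}.$$

Given the cone (2) and a weight $\omega\ge2d$, let $\gamma_i=\gamma_{p_i,1}$ and $u=(u_0,\dots,u_d)$. Our barrier is
$$F(u,t)=\sup_{\lambda>0}L(u/t,\lambda)-15\omega\log t,\qquad
L(v,\lambda)=\sum_{i=1}^d\gamma_i(\lambda^{1/p_i}v_i)-\lambda v_0+\omega\log\lambda .\tag{3}$$
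The next lemma takes the place of self-concordance.

**Lemma 2** *The function $F$ is differentiable and strictly convex on the interior $\mathcal P^\circ$, and tends to infinity at the boundary. It satisfies $F(rx)=F(x)-15\omega\log r$ for $r>0$. Its conjugate $F^*$ is finite exactly on $(\mathcal P^*)^\circ$ and is differentiable there.*

*There is a constant $C_1\ge1$, depending only on $P$, with the following property. For $f\in\{F,F^*\}$ and every $x$ in the domain of $f$, there are an explicit invertible matrix $T$ and an explicit model $\Phi$ such that*
$$\Phi(T\xi)\le\omega/C_1\quad\Longrightarrow\quad\Phi(T\xi)/C_1\le\mathcal B_f(x;\xi)\le C_1\Phi(T\xi).\tag{4}$$

*Proof* See Appendix 1.

Several of our tools come from earlier work:

- Smoothed powers are from [2].
- Repeated constant-factor minimization of such models is the iterative refinement of [1].
- Weights that grow with accumulated movement are used in [1,3].
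- Measuring proximity with a barrier and its conjugate follows [10,12].
- Our inner method uses dual averaging with adaptive diagonal weights [4,9] and Spingarn's partial inverse [17].

Relative to these works, there are two new ingredients:

1. The barrier (3) has a smoothing level that adapts to the point, so (4) holds uniformly over the whole cone.
2. Algorithm 1 below attains the exponent $a$ when powers above and below two occur *together*. The method of [1] treats powers below two by passing to the dual problem, which does not help when both kinds are present. A $p$-cone and its dual always contribute both kinds unless $p=2$.

## 4 Homogeneous algorithm

### 4.1 Notation

From now on we drop the bars and include $\tau$ and $\kappa$ in block $0$ of $x$ and $s$. Let $F_0$ be the given barrier of $\mathcal K_0$ plus $-\log\tau$. It has parameter $\nu_0+1$. Its gradient and Hessian at a point $o$ are $g_o$ and $H_o$, and its local norms are $\|\xi\|_o=\|H_o^{1/2}\xi\|$ and $\|\sigma\|_o^*=\|H_o^{-1/2}\sigma\|$.

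Let $F_j$ be the barrier (3) of $\mathcal P_j$ with weight $\omega_j$, and put
$$\Delta=1+D/\vartheta,\qquad\omega_j=2d_j+\Delta,\qquad\hat F(x)=\Delta F_0(x_0)+\sum_{j\ge1}F_j(x_j).$$
The function $\hat F$ is logarithmically homogeneous of degree
$$\hat\nu=\Delta(\nu_0+1)+15\sum_j\omega_j\le15\Delta\vartheta+30D\le45\Delta\vartheta.\tag{5}$$
The symbols $\lesssim$ and $\asymp$ hide positive constants depending only on $P$.

### 4.2 The central path and its neighborhood

Choose any interior $x^0$, and set $y^0=0$ and $s^0=-\nabla\hat F(x^0)$. Then $(x^0)^Ts^0=\hat\nu$. The central path consists of the points with
$$\operatorname{res}(z)=\theta\operatorname{res}(z^0),\qquad s=-\theta\nabla\hat F(x),\qquad0<\theta\le1.$$

To avoid the conjugate of $F_0$, let $\hat F_o$ be $\hat F$ with $F_0$ replaced by its second-order Taylor polynomial at $o$. We measure proximity by
$$
\begin{aligned}
\Psi_o(x,\sigma)&=\hat F_o(x)+\hat F_o^*(\sigma)+x^T\sigma\\
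&=\frac1{2\Delta}\big(\|\sigma_0+\Delta g_o+\Delta H_o(x_0-o)\|_o^*\big)^2+\sum_{j\ge1}\big(F_j(x_j)+F_j^*(\sigma_j)+x_j^T\sigma_j\big).
\end{aligned}\tag{6}
$$
Each of the $k+1$ terms is nonnegative. The neighborhood $\mathcal N(\eta)$ consists of the pairs $(z,\theta)$ with $0<\theta\le1$, with $x_0$ interior, and with
$$\operatorname{res}(z)=\theta\operatorname{res}(z^0),\qquad\Psi_{x_0}(x,s/\theta)\le\eta^2\Delta .$$
In particular, $(z^0,1)\in\mathcal N(0)$. We fix $\eta=1/(100C_1)$.

**Lemma 3** *If $(z,\theta)\in\mathcal N(\eta)$, then $x$ and $s$ are interior to their cones, and*
$$\theta\hat\nu/2\le x^Ts\le2\theta\hat\nu,\qquad\tau\kappa\ge\theta\Delta/2 .$$

*Proof* See Appendix 2.

### 4.3 Prediction

Because the model is homogeneous, prediction can be a rescaling.

**Lemma 4** *Let $\alpha=\eta/(7\sqrt\vartheta)$. If $(z,\theta)\in\mathcal N(\eta)$, then $((1-\alpha)z,(1-\alpha)\theta)\in\mathcal N(2\eta)$.*

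*Proof* See Appendix 3.

### 4.4 Correction phase

The corrector approximately minimizes a model over an affine space by the following procedure. Its notation is local.

---

**Algorithm 1** Approximate minimization of a model

**Require:** A model $\Phi=\sum_i\gamma_{p_i,\beta_i}$, an affine space $\mathcal A$, and numbers $E>0$ and $N\ge1$.

Put $q_i=\max\{p_i,p_i/(p_i-1)\}$ and $\varphi_i=\gamma_{q_i,\beta_i}$. Start with the vectors $Y=w=\bar h=0$ and the scalar $t=0$.

**Repeat** until $t=N$:

1. Set $\mu_i=\max\{1,w_i/\beta_i\}^{q_i-2}$ and $\lambda_i=N+\mu_i$. Find $\hat v_i$ from $N\varphi_i'(\hat v_i)+\mu_i\hat v_i=Y_i$.
2. Let $h$ be the minimizer over $\mathcal A$ of
$$\sum_{p_i\ge2}\frac{\lambda_i}2(h_i-\hat v_i)^2+\sum_{p_i<2}\Big(\frac{h_i^2}{2\lambda_i}+\hat v_ih_i\Big).\tag{7}$$
3. Set $r_i=h_i-\hat v_i$ if $p_i\ge2$, and $r_i=h_i/\lambda_i$ otherwise.
4. With $\|r\|_\lambda^2=\sum_i\lambda_ir_i^2$, set $\rho=\min\{1,\ \sqrt E/\|r\|_\lambda,\ N-t\}$.
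5. Update $Y_i:=Y_i+\rho\lambda_ir_i$, $\ w_i:=w_i+\rho|r_i|/N$, $\ \bar h:=\bar h+\rho h/N$ and $t:=t+\rho$.

**Return** $\bar h$.

---

An *iteration* means one pass through steps 1–5. All linear systems involving $A$ arise in step 2.

**Lemma 5** *Suppose $\min_{\mathcal A}\Phi\le E$ and $N\ge\max\{1,E^a\}$. Then Algorithm 1 stops after at most $C_2N$ iterations with $\bar h\in\mathcal A$ and $\Phi(\bar h)\le C_2E$. The constant $C_2\ge1$ depends only on $P$.*

*Proof* See Appendix 4.

During a correction phase, $\theta$ and $o$ are fixed, and we write $\Psi(z)=\Psi_o(x,s/\theta)$. For $\delta=(\delta_x,\delta_s)\in\mathcal L$, Lemma 1 gives
$$\Psi(z+\delta)=\Psi(z)+\nabla\Psi(z)^T\delta+\mathcal B(\delta),\qquad
\mathcal B(\delta)=\mathcal B_{\hat F_o}(x;\delta_x)+\mathcal B_{\hat F_o^*}(s/\theta;\delta_s/\theta).\tag{8}$$
Block $0$ contributes two positive definite quadratics to $\mathcal B$. After a linear change of variables, these are models with exponent $2$. Lemma 2 applies to the other blocks, and $\omega_j\ge\Delta$. We thus obtain a block-diagonal $T$ and a model $\Phi$ with
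$$\Phi(T\delta)\le\Delta/C_1\quad\Longrightarrow\quad\Phi(T\delta)/C_1\le\mathcal B(\delta)\le C_1\Phi(T\delta).\tag{9}$$
A *correction step* runs Algorithm 1 with this model and
$$\mathcal A=\{T\delta:\ \delta\in\mathcal L,\ \nabla\Psi(z)^T\delta=-\Psi(z)\},\qquad E=C_1\Psi(z),\qquad N=\Delta^a.$$
It then sets $z:=z+\hat\alpha T^{-1}\bar h$, where $\hat\alpha=(2C_1^2C_2)^{1-P}$.

**Lemma 6** *Start from $(z,\theta)\in\mathcal N(2\eta)$ and fix $o=x_0$. After at most $\lceil7/\hat\alpha\rceil$ correction steps, $\Psi(z)\le\eta^2\Delta/8$. The resulting pair lies in $\mathcal N(\eta)$.*

*Proof* See Appendix 4.

### 4.5 Convergence and complexity

---

**Algorithm 2** Homogeneous predictor–corrector algorithm

Start with $(z,\theta)=(z^0,1)$. **While** $\theta>\epsilon/2$:

- **Prediction.** Multiply $z$ and $\theta$ by $1-\alpha$.
- **Correction.** Fix $o=x_0$. Take correction steps while $\Psi(z)>\eta^2\Delta/8$.

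---

**Theorem 1** *Let $\mathcal K$ have the form (1), with all exponents in $[P',P]$, and let $0<\epsilon\le1/2$. In exact arithmetic, Algorithm 2 uses*
$$\mathcal O\Big(\sqrt\vartheta\,\big(1+D/\vartheta\big)^{\frac{P-2}{3P-2}}\log(1/\epsilon)\Big)$$
*iterations in total, with a constant depending only on $P$. It returns an interior point $z$ with*
$$x^Ts\le\epsilon\,(x^0)^Ts^0\qquad\text{and}\qquad\|\operatorname{res}(z)\|\le\epsilon\,\|\operatorname{res}(z^0)\|.\tag{10}$$
*This point satisfies $\hat\nu/2\le(x^0)^Ts+(s^0)^Tx\le3\hat\nu$. For every nonzero solution $z^*$ of (HSD), it also satisfies*
$$\tau\ge\frac{\Delta\tau^*}{2Z},\qquad\kappa\ge\frac{\Delta\kappa^*}{2Z},\qquad\text{where }Z=(x^0)^Ts^*+(s^0)^Tx^*.\tag{11}$$

*Proof* See Appendix 5.

The inequalities (10) are those of [15, Theorem 1], for the starting point of Sect. 4.2. The remaining claims show that the output does not collapse to the trivial solution. If (PD) has an optimal pair with zero gap, then $\tau$ stays bounded away from zero as $\epsilon\to0$. If (HSD) has a solution certifying infeasibility, the same holds for $\kappa$.

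## 5 Implementation

### 5.1 The linear systems

In this subsection $\delta_\tau$ and $\delta_\kappa$ are written separately again. Problem (7) minimizes a strictly convex quadratic subject to
$$A\delta_x=b\delta_\tau,\qquad\delta_s=c\delta_\tau-A^T\delta_y,$$
the equation for $\delta_\kappa$, and the scalar equation defining $\mathcal A$. Its Hessians $H_1$ in $\delta_x$ and $H_2$ in $\delta_s$ are block diagonal. On $\mathcal K_0$ they are multiples of the barrier Hessian and its inverse. On each $\mathcal P_j$ they are diagonal up to a term of bounded rank, by (17) below.

After $\delta_s$ is eliminated, the optimality system has the two diagonal blocks
$$\begin{pmatrix}H_1&A^T\\A&0\end{pmatrix}\qquad\text{and}\qquad AH_2A^T,$$
bordered by four rows and columns. An iteration therefore needs factorizations of the $m\times m$ matrices $AH_1^{-1}A^T$ and $AH_2A^T$, and a bounded number of back-substitutions.

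### 5.2 Evaluating the barriers

The cone $\mathcal K_0$ is accessed only through the gradient and Hessian of its primal barrier. Evaluating (3) and its gradient requires the root of $\partial_\lambda L=0$.

For the conjugate, we need the point $x$ with $\nabla F(x)=-\sigma$. Let $\sigma_0,\dots,\sigma_d$ be the entries of $\sigma$ paired with $u$. For a trial value of $\lambda$, the equations
$$t\sigma_0=\lambda,\qquad t\sigma_i=-\lambda^{1/p_i}\gamma_i'(\lambda^{1/p_i}v_i),\qquad\partial_\lambda L(v,\lambda)=0$$
give $x=(tv,t)$ in closed form. The remaining condition $\sigma^Tx=15\omega$ is one equation in $\lambda$.

Neither these equations nor those in step 1 of Algorithm 1 involve $A$. We regard their roots as exactly computable, and we do not analyze rounding errors.

## 6 Examples

The table lists iteration bounds without the factor $\log(1/\epsilon)$. All exponents are assumed to lie in $[P',P]$.

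| Problem | Bound of [15] | Theorem 1 |
|---|---|---|
| One $p$-norm in $\mathbb R^d$, linear equations | $\sqrt d$ | $d^{a}$ |
| $\sum_{i\le d}\lvert u_i\rvert^{p_i}$ with mixed exponents, linear equations | $\sqrt d$ | $d^{a}$ |
| Facility location with $k$ sites in $\mathbb R^d$ and $p_j$-norm distances | $\sqrt{kd}$ | $\sqrt k\,d^{a}$ |
| $k$ power-sum constraints with $D$ terms, and $l$ linear inequalities | $\sqrt{l+D}$ | $(l+k)^{1/2-a}(l+D)^a$ |

The exponent in the first row is already known from [1]. In the third row, the free location variable is eliminated by means of the first site. For exponents in $[4/3,4]$, for instance, that row improves $\sqrt{kd}$ to $\sqrt k\,d^{1/5}$.

## 7 Conclusions

For large power-sum cones with bounded exponents, the homogeneous model can be solved with polynomially fewer linear systems than the self-concordant analysis requires. Arbitrary further conic constraints are allowed, and infeasibility detection is retained.

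The constants obtained here grow quickly with $P$, and we make no claim about practical speed. We have not determined whether the smaller quantity $(\nu_0+\sum_jd_j^{2a})^{1/2}$ can replace the factor in Theorem 1.

## Appendix 1: Properties of the barrier functions

### Self-concordant barriers

We use the following standard facts about $F_0$; see [11,14]. For $r>0$,
$$g_{ro}=g_o/r,\qquad H_{ro}=H_o/r^2,\qquad-o^Tg_o=\|o\|_o^2=(\|g_o\|_o^*)^2=\nu_0+1.$$
If $\|\sigma+g_o\|_o^*<1$, then $\sigma$ is interior to the dual cone. If $\varepsilon=\|x-o\|_o<1$, then $x$ is interior and
$$\|\cdot\|_x^*\le\frac{\|\cdot\|_o^*}{1-\varepsilon},\qquad\|g_x-g_o-H_o(x-o)\|_o^*\le\frac{\varepsilon^2}{1-\varepsilon}.\tag{12}$$

### Smoothed powers

Inverting the derivative shows that $\gamma_{p,\beta}^*=\gamma_{p/(p-1),\beta}$. Hence the conjugate of a model is a model.

For $h\ge0$ and $0\le r\le1$, each $\gamma=\gamma_{p,\beta}$ satisfies $r^{P-1}\gamma'(h)\le\gamma'(rh)\le r^{P'-1}\gamma'(h)$. Integration gives, for every model,
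$$r^P\Phi(h)\le\Phi(rh)\le r^{P'}\Phi(h),\qquad P'\Phi(h)\le h^T\nabla\Phi(h)\le P\,\Phi(h).\tag{13}$$
If all exponents of $\Phi$ are at least $2$, then $P'$ can be replaced by $2$. Now apply Young's inequality to $rh$ and $g/r$ with $r$ small. For each $\varepsilon>0$ this yields a constant $C_\varepsilon$, depending only on $\varepsilon$ and $P$, with
$$\sum_i|h_ig_i|\le\varepsilon\Phi(h)+C_\varepsilon\Phi^*(g).\tag{14}$$

We also need the following estimate, which is of the kind used in [1]:
$$\mathcal B_{\gamma_{p,1}}(w;e)\asymp\gamma_{p,\beta}(\beta^{1-2/p}e),\qquad\beta=\max\{1,|w|\}^{p/2}.\tag{15}$$
Put $M=\max\{1,|w|,|e|\}$. By (13), the right side is $\asymp e^2M^{p-2}$. By Taylor's formula, the left side is
$$\asymp e^2M^{p-2}\int_0^1(1-r)\zeta(r)^{p-2}\,dr,\qquad\zeta(r)=\max\{1,|w+re|\}/M\le2.$$
For $\varepsilon\le1/2$, the set where $\zeta<\varepsilon$ has measure at most $4\varepsilon$. This is immediate if $|e|\ge M/2$, and otherwise $\zeta\ge1/2$ throughout. Since $-1<P'-2\le p-2\le P-2$, the integral is $\asymp1$. This proves (15).

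### Maximization over $\lambda$

Let $f(v)=\sup_\lambda L(v,\lambda)$ and $S(v)=v_0-\sum_i|v_i|^{p_i}/p_i$. Since $|\gamma_i(w)-|w|^{p_i}/p_i|\le1$, the function $L$ differs from $\omega\log\lambda-\lambda S(v)$ by at most $d$. So $f$ is finite exactly where $S>0$. There the supremum is attained, and $f+\omega\log S$ is bounded.

The function $\lambda\mapsto\gamma_i(\lambda^{1/p_i}v_i)$ is continuously differentiable and piecewise smooth. It is affine where $|\lambda^{1/p_i}v_i|>1$. Elsewhere its second derivative is at most $\lambda^{-2}$ in absolute value. As $\omega\ge2d$, almost everywhere
$$\omega/2\le-\lambda^2\partial_\lambda^2L\le3\omega/2 .$$

Fix $v$ with $S(v)>0$, and let $\lambda$ be its maximizer. For a displacement $h$, put
$$w_i=\lambda^{1/p_i}v_i,\quad e_i=\lambda^{1/p_i}h_i,\quad Q=\sum_i\mathcal B_{\gamma_i}(w_i;e_i),\quad\ell=\nabla_vL(v,\lambda)^Th,\quad U=Q+\ell^2/\omega .$$
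We claim that
$$U\le\omega/144\quad\Longrightarrow\quad U/9\le f(v+h)-f(v)-\ell\le17U.\tag{16}$$

The middle expression equals $Q+\sup_{r>-1}\Gamma(r)$, where $\Gamma(r)=L(v+h,(1+r)\lambda)-L(v+h,\lambda)$. Observe that
$$w\gamma_i'(w)/p_i=\gamma_i(w)+\chi_i(w),\qquad\chi_i(w)=(1/p_i-1/2)\min\{w^2,1\}.$$
Together with $\partial_\lambda L(v,\lambda)=0$, this gives
$$\Gamma'(0)=\ell+Q+\sum_i\big(\chi_i(w_i+e_i)-\chi_i(w_i)\big).$$

Let $l_i$ be the length of the part of the segment from $w_i$ to $w_i+e_i$ that lies in $[-1,1]$. The $i$th term of the sum is at most $l_i$ in absolute value. Also $\mathcal B_{\gamma_i}(w_i;e_i)\ge l_i^2/2$, because $\gamma_i''=1$ on $(-1,1)$. By Cauchy–Schwarz, the sum has absolute value at most $\sqrt{2dQ}\le\sqrt{\omega Q}$. Hence
$$|\Gamma'(0)-\ell|\le2\sqrt{\omega Q},\qquad|\Gamma'(0)|\le3\sqrt{\omega U}\le\omega/4 .$$

Write $\Omega(r)=r-\log(1+r)$. The bounds on $\partial_\lambda^2L$ give
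$$\Gamma'(0)r-\tfrac{3\omega}2\Omega(r)\le\Gamma(r)\le\Gamma'(0)r-\tfrac\omega2\Omega(r).$$
For $|g|\le1/2$ we have $\sup_r\{gr-\Omega(r)\}=\Omega(-g)$ and $g^2/3\le\Omega(g)\le g^2$. Therefore
$$\frac{2\Gamma'(0)^2}{9\omega}\le\sup\Gamma\le\frac{2\Gamma'(0)^2}\omega .$$
Combining this with $\Gamma'(0)^2\le2\ell^2+8\omega Q$ and $\ell^2\le2\Gamma'(0)^2+8\omega Q$ proves (16). Since $U=\mathcal O(\|h\|^2)$ as $h\to0$, it follows that $f$ is differentiable with $\nabla f(v)=\nabla_vL(v,\lambda)$.

### The primal model

Let $x=(tv,t)$ and $\xi=(\xi_u,\xi_t)$. Put $\rho=\xi_t/t$ and $h^\circ=(\xi_u-\xi_tv)/t$. With $\beta_i=\max\{1,|w_i|\}^{p_i/2}$, define
$$T\xi=\Big(\big(\beta_i^{1-2/p_i}\lambda^{1/p_i}h_i^\circ\big)_{i=1}^d;\ \ \omega^{-1/2}\nabla f(v)^Th^\circ;\ \ \omega^{1/2}\rho\Big).\tag{17}$$
This map is invertible because $\partial f/\partial v_0=-\lambda\ne0$. Let $\Phi$ use $\gamma_{p_i,\beta_i}$ on the first $d$ coordinates and the exponent $2$ on the last two.

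Suppose $\Phi(T\xi)$ is at most a sufficiently small multiple of $\omega$. Then $|\rho|\le1/2$, and the ratio $u/t$ at $x+\xi$ equals $v+h$ with $h=h^\circ/(1+\rho)$. By (13) and (15),
$$U+\omega\rho^2\asymp\Phi(T\xi),$$
so (16) applies. A direct calculation gives
$$\mathcal B_F(x;\xi)=\mathcal B_f(v;h)-\rho\ell+15\omega\,\Omega(\rho).$$
Since $|\rho\ell|\le\ell^2/(18\omega)+9\omega\rho^2/2$, we get
$$U/18+\omega\rho^2/2\le\mathcal B_F(x;\xi)\le18U+20\omega\rho^2 .$$
This proves (4) for $F$.

In particular, $F$ lies strictly above each of its tangent planes near the point of tangency. On a segment, the difference between $F$ and its chord therefore has no interior maximum. So $F$ is strictly convex.

Homogeneity is immediate from (3). Up to a bounded term, $F$ equals
$$-\omega\log\big(tS(u/t)\big)-14\omega\log t .$$
As $tS\le u_0$, the function $F$ tends to infinity at the boundary and decreases at most logarithmically in $\|x\|$.

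### The dual model

If $\sigma\in(\mathcal P^*)^\circ$, the preceding facts show that $\sigma^Tx+F(x)$ has a unique minimizer $x$. Thus $F^*$ is finite and differentiable at $\sigma$, with $\nabla F^*(\sigma)=-x$ and $\nabla F(x)=-\sigma$.

For any other $\sigma$, there is a nonzero direction in $\mathcal P$ on which $\sigma$ is nonpositive. Along it, $t$ and $tS$ are nondecreasing and at least one of them is unbounded. So $F^*(\sigma)=\infty$.

Now let $\sigma=-\nabla F(x)$, and take $T$ and $\Phi$ from the primal model at $x$, with constant $C$ in (4). For $g=-T^{-T}\zeta$,
$$\mathcal B_{F^*}(\sigma;\zeta)=\sup_h\big\{g^Th-\mathcal B_F(x;T^{-1}h)\big\}.$$
On the set $\Phi(h)\le\omega/C$, inequality (14) bounds the expression in braces by $C'\Phi^*(g)-\Phi(h)/(2C)$, where $C'$ depends only on $P$. Suppose $\Phi^*(g)$ is at most a small enough multiple of $\omega$. Then the expression is negative on the boundary of that set. It is concave and vanishes at zero, so it is negative outside the set too. Hence $\mathcal B_{F^*}(\sigma;\zeta)\le C'\Phi^*(g)$.

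For the lower bound, put $h_g=\nabla\Phi^*(g)$. Then $g^Th_g=\Phi(h_g)+\Phi^*(g)\asymp\Phi^*(g)$. Testing $h=rh_g$ with a small constant $r$ and using (13) gives
$$\mathcal B_{F^*}(\sigma;\zeta)\ge(r-Cr^{P'})\,g^Th_g\gtrsim\Phi^*(g).$$
So (4) holds for $F^*$ with $T^{-T}$ and $\Phi^*$. This completes the proof of Lemma 2. ∎

## Appendix 2: The homogeneous and self-dual model

### The space $\mathcal L$

Skew-symmetry of $G$ gives $x^Ts=0$ on $\mathcal L$. By polarization, $x^Ts'+x'^Ts=0$ for any two of its elements. The swapped space is therefore contained in $\mathcal L^\perp$.

The kernel of $(A,-b)$ has dimension $n+1-m$. The vector $y$ contributes $m$ further dimensions because $A^T$ is injective. So $\dim\mathcal L=n+1=\dim\mathcal L^\perp$, which proves Lemma 1. ∎

### The neighborhood

Let $\sigma=s/\theta$. Finiteness of (6) makes $x_j$ and $\sigma_j$ interior for $j\ge1$. For block $0$,
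$$\|\sigma_0/\Delta+g_{x_0}\|_{x_0}^*\le\sqrt2\,\eta<1/2,$$
so $\sigma_0$ is interior. The $\tau$-component of this inequality gives $\tau\kappa\ge\theta\Delta/2$. Pairing with $x_0$ gives $|x_0^T\sigma_0/\Delta-(\nu_0+1)|\le\frac12\sqrt{\nu_0+1}$.

For $j\ge1$, consider the $j$th term of (6) at $(rx_j,\sigma_j)$. It has the form
$$\psi_j(r)=\text{const}-15\omega_j\log r+r\,x_j^T\sigma_j\ \ge0.\tag{18}$$
With $R=x_j^T\sigma_j/(15\omega_j)$, we find
$$15\omega_j(R-1-\log R)=\psi_j(1)-\psi_j(1/R)\le\eta^2\Delta\le\eta^2\omega_j .$$
Thus $1/2\le R\le2$. Summing over the blocks proves Lemma 3. ∎

## Appendix 3: Prediction

Rescaling preserves the residual equation and leaves $\sigma=s/\theta$ unchanged. By homogeneity, the norm in block $0$ of (6) becomes
$$\|(1-\alpha)\sigma_0+\Delta g_{x_0}\|_{x_0}^*\le\|\sigma_0+\Delta g_{x_0}\|_{x_0}^*+\alpha\Delta\sqrt{\nu_0+1}.$$
The new term of block $0$ is thus at most twice the old one plus $\alpha^2\Delta(\nu_0+1)$. For $j\ge1$, (18) gives
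$$\psi_j(1-\alpha)\le\psi_j(1-\alpha)+\psi_j(1+\alpha)=2\psi_j(1)-15\omega_j\log(1-\alpha^2)\le2\psi_j(1)+30\omega_j\alpha^2 .$$
By (5), the new proximity is at most $2\eta^2\Delta+2\alpha^2\hat\nu\le4\eta^2\Delta$. This proves Lemma 4. ∎

## Appendix 4: Correction phase

### Analysis of Algorithm 1

Let $\varphi=\sum_i\varphi_i$. Take $h^*\in\mathcal A$ with $\Phi(h^*)\le E$. Split it as $h^*=v^*+\pi^*$, where $v^*$ is supported on $\{p_i\ge2\}$ and $\pi^*$ on $\{p_i<2\}$. Then
$$\varphi(v^*)+\varphi^*(\pi^*)\le E .$$

In an iteration, put $v=\hat v+r$ and $\pi_i=\lambda_ir_i$, and let $g$ be the gradient of (7) at $h$. We have $(h_i,g_i)=(v_i,\pi_i)$ if $p_i\ge2$, and $(h_i,g_i)=(\pi_i,v_i)$ otherwise. The optimality condition $g^T(h-h^*)=0$ therefore reads
$$\pi^T(\hat v-v^*)=v^T\pi^*-\|r\|_\lambda^2 .\tag{19}$$

*Growth of the weights.* The increment $e=\rho|r|/N$ of $w$ satisfies $\|e\|_\lambda^2\le E/N^2$. Since $\lambda_i\ge N$, also $\|e\|^2\le E/N^3$. By Cauchy–Schwarz and (13),
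$$\nabla\varphi(w)^Te=\sum_i\mu_iw_ie_i\le\sqrt{PE\varphi(w)}/N .$$
Because $\beta_i\ge1$ and $N^{3P-2}\ge E^{P-2}$,
$$\nabla\varphi(e)^Te\le\|e\|^2+\|e\|^P\le2E/N .$$
Convexity and the bound $\varphi_i'(w_i+e_i)\le2^{P-1}(\varphi_i'(w_i)+\varphi_i'(e_i))$ now give
$$\varphi(w+e)-\varphi(w)\lesssim\sqrt E\,\sqrt{\varphi(w)+E}\,/N .$$
So $\sqrt{\varphi(w)+E}$ grows by $\lesssim\sqrt E/N$ per iteration. After $J$ iterations,
$$\varphi(w)\le C_3(1+J/N)^2E,\tag{20}$$
with $C_3$ depending only on $P$.

*A potential.* Define
$$R(v)=N\varphi(v)+\tfrac12\sum_i\mu_iv_i^2 .$$
Step 1 sets $\hat v=\nabla R^*(Y)$. Since $\varphi_i''\ge1$, the curvature of $R$ in coordinate $i$ is at least $\lambda_i$. Hence
$$R^*(Y+\rho\pi)\le R^*(Y)+\rho\,\hat v^T\pi+\tfrac12\rho^2\|r\|_\lambda^2 .$$
Updating $w$ increases $R$ and so decreases $R^*$. Use (19) and $\rho\le1$, and sum over the iterations performed so far:
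$$R^*(Y)-Y^Tv^*+\tfrac12\Sigma\le\sum\rho\,v^T\pi^*,\qquad\Sigma:=\sum\rho\|r\|_\lambda^2 .\tag{21}$$

Fix a number $J$ of completed iterations. Let $W$ be the value of $\varphi(w)$ at that time. Let $M$ be the largest value of $\varphi(\nabla R^*(Y))$ over the states after $0,\dots,J$ iterations. We estimate the terms of (21) in any one of these states, writing $\hat v=\nabla R^*(Y)$.

On the right, $\sum\rho\le N$ and $\sum\rho|r|=Nw$. So (14) bounds the right side by
$$N\big(\varepsilon M+\varepsilon W+2C_\varepsilon E\big).$$

On the left, Young's inequality gives $R^*(Y)-Y^Tv^*\ge\frac12R^*(Y)-\frac12R(2v^*)$. All exponents of $\varphi$ are at least $2$, so
$$R^*(Y)=\hat v^T\nabla R(\hat v)-R(\hat v)\ge R(\hat v)\ge N\varphi(\hat v).$$
Also $\frac12R(2v^*)\le2^{P-1}NE+\sum_i\mu_i(v_i^*)^2$. For $0<\zeta<1$, split the last sum according to whether $|v_i^*|\le\zeta w_i$. By (13),
$$\sum_i\mu_i(v_i^*)^2\le P\zeta^2W+P\zeta^{2-P}E .$$
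Choose $\zeta$ with $P\zeta^2=\varepsilon$. Every one of the states then satisfies
$$\tfrac12\varphi(\hat v)+\frac\Sigma{2N}\le\varepsilon M+2\varepsilon W+C_\varepsilon'E,$$
where $C_\varepsilon'$ depends only on $\varepsilon$ and $P$. Apply this to the state attaining $M$ and to the last state, and add the two inequalities. For $\varepsilon\le1/8$ we obtain
$$M+\Sigma/N\le16\varepsilon W+8C_\varepsilon'E,\tag{22}$$
with $\Sigma$ taken after $J$ iterations. Fix $\varepsilon=\min\{1/8,1/(64C_3)\}$.

*Number of iterations.* At most $N$ iterations have $\rho=1$, and at most one has $\rho=N-t$. All others have $\rho\|r\|_\lambda=\sqrt E$. By Cauchy–Schwarz,
$$(J-2N)\sqrt E\le\sum\rho\|r\|_\lambda\le\sqrt{N\Sigma}.$$
If $J\ge2N$, then (20) and (22) give
$$(J/N-2)^2\le\tfrac14(1+J/N)^2+8C_\varepsilon' .$$
Thus $J\lesssim N$, and the algorithm stops. At termination, (20) and (22) show that $W\lesssim E$ and $M\lesssim E$.

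*The output.* The weights $\rho/N$ sum to one, so $\bar h\in\mathcal A$. Let $\bar v$ and $\bar\pi$ be the corresponding averages of $v$ and $\pi$. Then $\Phi(\bar h)\le\varphi(\bar v)+\varphi^*(\bar\pi)$.

The vector $\bar v$ is an average of the vectors $\hat v$ plus a vector bounded entrywise by $w$. So $\varphi(\bar v)\lesssim M+W$. In the final state, $\bar\pi=Y/N=\nabla R(\hat v)/N$, which implies
$$|\bar\pi_i|\le2\varphi_i'(\max\{|\hat v_i|,w_i\}).$$
Since $\varphi_i^*(\varphi_i'(u))\le u\varphi_i'(u)\le P\varphi_i(u)$, we also get $\varphi^*(\bar\pi)\lesssim M+W$. This proves Lemma 5. ∎

### The minimum of $\Psi$

By (8), $\Psi$ is convex on $z+\mathcal L$. Two points of this affine space satisfy $(x-x')^T(\sigma-\sigma')=0$, where $\sigma=s/\theta$. Therefore
$$\Psi_o(x',\sigma)+\Psi_o(x,\sigma')=\Psi_o(x,\sigma)+\Psi_o(x',\sigma').\tag{23}$$
Fix $(x,\sigma)$ with finite proximity. These points are interior to the domains of $\hat F_o$ and $\hat F_o^*$. The two nonnegative terms on the left thus have bounded level sets in $x'$ and $\sigma'$, respectively. So the closed function $\Psi$ attains its minimum on $z+\mathcal L$.

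At a minimizer $(x,\sigma)$, put $\tilde x=-\nabla\hat F_o^*(\sigma)$, so that $\sigma=-\nabla\hat F_o(\tilde x)$. The gradient
$$\nabla\Psi=\big(\nabla\hat F_o(x)-\nabla\hat F_o(\tilde x),\ (x-\tilde x)/\theta\big)$$
lies in $\mathcal L^\perp$. By Lemma 1, its two parts are orthogonal. Strict convexity forces $x=\tilde x$, so the minimum value is zero.

### Decrease in a correction step

Suppose $0<\Psi(z)\le4\eta^2\Delta$. Then $E=C_1\Psi(z)<\Delta/C_1$.

By convexity, the segment from $z$ to the minimizer contains a point $z+\delta^\circ$ with $\nabla\Psi(z)^T\delta^\circ=-\Psi(z)$. By (8),
$$\mathcal B(\delta^\circ)=\Psi(z+\delta^\circ)\le\Psi(z)<\Delta/C_1^2 .$$
If $\Phi(T\delta^\circ)$ exceeded $\Delta/C_1$, then by (9) a shorter multiple of $\delta^\circ$ would have $\mathcal B\ge\Delta/C_1^2$. This is impossible, since $\mathcal B$ is nondecreasing along rays. So (9) applies to $\delta^\circ$ and gives $\Phi(T\delta^\circ)\le E$.

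Lemma 5 therefore applies with $N=\Delta^a$. For $\delta=T^{-1}\bar h$, (13) and the choice of $\hat\alpha$ give
$$\Phi(\hat\alpha T\delta)\le\hat\alpha^{P'}C_2E=\frac{\hat\alpha\Psi(z)}{2C_1}\le\frac\Delta{C_1}.$$
By (8) and (9),
$$\Psi(z+\hat\alpha\delta)\le(1-\hat\alpha/2)\Psi(z).$$
Hence $\lceil7/\hat\alpha\rceil$ steps reduce $\Psi$ by the required factor $32$.

### Return to the neighborhood

Let $(x,\sigma)$ and $(x',\sigma')$ be the points before and after the phase, so that $o=x_0$. By (23), $\Psi_o(x',\sigma)\le8\eta^2\Delta$. Block $0$ of (6) then gives
$$\|\sigma_0+\Delta g_o+\Delta H_o(x_0'-o)\|_o^*\le4\eta\Delta .$$
At the start of the phase, $\|\sigma_0+\Delta g_o\|_o^*\le3\eta\Delta$. Hence $\varepsilon:=\|x_0'-o\|_o\le7\eta\le0.07$, and $x_0'$ is interior.

Moving the expansion point to $x_0'$ changes only block $0$ of (6). By (12),
$$\Psi_{x_0'}(x',\sigma')\le\frac{2\Psi_o(x',\sigma')}{(1-\varepsilon)^2}+\frac{\Delta\varepsilon^4}{(1-\varepsilon)^4}\le\frac38\eta^2\Delta+\frac12\eta^2\Delta .$$
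All steps were along $\mathcal L$, so the residual is unchanged. This proves Lemma 6. ∎

## Appendix 5: Algorithm complexity

By Lemmas 4 and 6, every pass of Algorithm 2 ends in $\mathcal N(\eta)$. There are at most
$$\lceil\alpha^{-1}\log(2/\epsilon)\rceil\lesssim\sqrt\vartheta\log(1/\epsilon)$$
passes. Each has $\lesssim1$ correction steps, and each such step takes $\lesssim\Delta^a$ iterations by Lemma 5. This is the stated count.

At termination $\theta\le\epsilon/2$, so (10) follows from Lemma 3 and the residual equation.

The pair $(x-\theta x^0,s-\theta s^0)$ lies in $\mathcal L$. Lemma 1 gives
$$(x^0)^Ts+(s^0)^Tx=x^Ts/\theta+\theta\hat\nu,$$
which lies in $[\hat\nu/2,3\hat\nu]$ by Lemma 3.

Pairing the same element of $\mathcal L$ with $(x^*,s^*)\in\mathcal L$ gives $x^Ts^*+s^Tx^*=\theta Z$. All blockwise products on the left are nonnegative, so $\kappa\tau^*\le\theta Z$ and $\tau\kappa^*\le\theta Z$. Together with $\tau\kappa\ge\theta\Delta/2$, these inequalities prove (11) and complete the proof of Theorem 1. ∎
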